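\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Limits to Strict Comparisons\\ of Infinite Utility Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide time into epochs of nondecreasing length, and draw utilities independently from a nondegenerate distribution with finitely many atoms. We determine exactly when a transitive Paretian relation can rank almost all pairs of streams strictly, with verdicts that survive every relabeling of the generations by a bounded number of epochs. Depending on the distribution, the critical length of the $j$th epoch is $j\log\log j$, $j(\log j)^{3/2}$, or any positive power of $j!$. Below the threshold, this strengthens a theorem of Greinecker and Nielsen. Above it, a version of the claim of Zame that they refuted is true.
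\end{abstract}

\section*{Introduction}

Imagine a planner who must rank infinite utility streams and who thinks it should not matter when a generation is born. She can express this by listing the relabelings of generations that may not affect her verdicts. A longer list makes her more impartial and leaves her fewer verdicts to give. How long can the list get before she is unable to rank typical pairs of streams?

Much is known about very short and very long lists. \citet{Svensson1980} showed that complete Paretian preferences can ignore all finite permutations. \citet{Zame2007} claimed that ignoring them always leaves a set of pairs of outer measure one without a strict ranking. \citet{GN2025} refuted this with complete Paretian preferences that ignore finite permutations and rank almost all pairs strictly. At the other extreme, one can ask that a verdict survive every permutation applied to both streams.\footnote{\citet{AAB2010} call this relative anonymity. For the conflict between the Pareto criterion and outright indifference to infinite permutations, see \citet{Lauwers1998}, \citet{FM2003}, and \citet{MB2007}.} \citet{Askell2018} showed that Paretian preferences must then be incomplete. By Proposition 2 of \citet{GL2024}, they cannot compare two binary streams if each is better at infinitely many dates, as is the case for almost all pairs.

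We locate the transition between these extremes. Divide the generations into consecutive finite epochs of nondecreasing length, and list the permutations that move generations by a bounded number of epochs. Let utilities be independent draws from a nondegenerate distribution. We show that only two things can happen. Either some complete Paretian preferences rank almost all pairs strictly, with verdicts that survive even when the two streams are relabeled separately. Or, for every transitive Paretian relation, a set of pairs of outer measure one lacks a strict verdict that survives all common relabelings.

For distributions with finitely many atoms, we give necessary and sufficient conditions for the second alternative. There are three regimes. For coin flips, and for any finite support, it sets in when the $j$th epoch has length of order $j\log\log j$. If the support is infinite and has a least and a greatest point that are both atoms, it sets in at $j(\log j)^{3/2}$. In the remaining cases, which include the uniform distribution, epochs of length $(j!)^{o(1)}$ are harmless, and epochs of length $(j!)^\alpha$ are too long for every $\alpha>0$. So the two standard domains, which \citet{GN2025} could treat alike, allow very different amounts of impartiality.

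\section*{Preliminaries and Main Result}

Let $S\subseteq\R$ be a Borel set and $\nu$ a Borel probability measure on $S$ that is not a point mass. We regard $\nu$ also as a measure on $\R$, and say that it has \emph{atoms at both ends} if its support has a least and a greatest point and both are atoms. The set of streams is $X=S^\N$, where $\N=\{1,2,\ldots\}$. Both $X$ and its powers carry the product measures built from $\nu$. We work with their completions, for which analytic sets (projections of Borel sets) are measurable \citep[Theorem 21.10]{Kechris1995}. This takes care of the events and suprema below. Preferences are not assumed to be measurable.

We write $x\geq y$ for the coordinatewise order, $x>y$ if in addition $x\neq y$, and $\sigma(x)=(x_{\sigma(n)})$ for a permutation $\sigma$ of $\N$. The permutations that move finitely many dates form the group $\F$. Let $\succeq$ be a relation on $X$ with asymmetric part $\succ$ and symmetric part $\sim$. It is \emph{monotone} if $x>y$ implies $x\succeq y$, and it satisfies \emph{strict Pareto} if $x>y$ implies $x\succ y$. It satisfies \emph{intergenerational equity} if $x\succ y$ implies $\sigma(x)\succ\tau(y)$ for all $\sigma,\tau\in\F$.

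A \emph{calendar} is a sequence of integers $0=t_0<t_1<\cdots$ whose differences $d_j=t_j-t_{j-1}$ are nondecreasing. Its $j$th \emph{epoch} is the set of dates in $(t_{j-1},t_j]$. For $n$ in this epoch, put $e(n)=j$ and $\ell(n)=d_j$. A map $\phi:\N\to\N$ is \emph{$k$-local} if $|e(\phi(n))-e(n)|\leq k$ for all $n$, and \emph{local} if it is $k$-local for some $k\in\N$. The local permutations form a group $\G\supseteq\F$, which is a Borel subset of $\N^\N$.

Call $(x,y)$ \emph{firmly ranked} if $\sigma(x)\succ\tau(y)$ for all $\sigma,\tau\in\G$, or $\tau(y)\succ\sigma(x)$ for all $\sigma,\tau\in\G$. Call it \emph{consistently ranked} if this holds under the restriction $\sigma=\tau$. Given $\nu$, a calendar is
\begin{itemize}
\item \emph{fine} if some complete and transitive relation satisfies strict Pareto and intergenerational equity and ranks almost all pairs firmly;
\item \emph{coarse} if, for every transitive and monotone relation, the pairs that are not consistently ranked form a set of outer measure one.
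\end{itemize}
No calendar is both. To see that each is one or the other, we use involutions, that is, permutations equal to their own inverse.

\begin{lemma}\label{involutions}
Every element of $\G$ is a product of three involutions in $\G$.
\end{lemma}

\begin{proof}
Let $\sigma$ be $k$-local, and cut $\N$ into consecutive blocks $J_1,J_2,\ldots$ of $k$ epochs each. The dates that $\sigma$ moves out of $J_1\cup\cdots\cup J_{2i}$ lie in $J_{2i}$. The dates it moves into this set lie in $J_{2i+1}$, and there are equally many. Let $\alpha$ be an involution that exchanges these two sets of dates for every $i$ and fixes all other dates. Then $\sigma\circ\alpha$ preserves each $J_1\cup\cdots\cup J_{2i}$, and hence each $J_{2i-1}\cup J_{2i}$. On each of the latter sets it is a product of two involutions, since a rotation of a finite cycle is a product of two reflections. The three resulting involutions of $\N$ are $2k$-local.
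\end{proof}

Say that $y$ \emph{dominates} $x$ if $\sigma(y)\geq x$ for some $\sigma\in\G$. Dominance is reflexive and transitive. Its graph is analytic and invariant under finite permutations of the pairs $(x_n,y_n)$, so it has measure zero or one by the zero--one law of \citet{HS1955}.

\begin{lemma}\label{dichotomy}
The calendar is fine if dominance has measure zero, and coarse if dominance has measure one.
\end{lemma}

\begin{proof}
Dominance partially orders the classes of mutually dominating streams. By \citet{Szpilrajn1930}, this order has a linear extension. We obtain a complete and transitive relation $\succeq_\G$ on $X$ that extends dominance and is indifferent only between mutually dominating streams. With $\F$ in place of $\G$, the same procedure gives the relation $\succeq_\F$ of \citet{GN2025}. It satisfies strict Pareto, because summing over a long initial segment rules out $\sigma(y)\geq x>y$ for $\sigma\in\F$.

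Rank streams by $\succeq_\G$ and break ties by $\succeq_\F$. The result is complete and transitive, and it satisfies strict Pareto and intergenerational equity. It ranks two streams firmly unless they dominate each other. This proves the first assertion.

Now let dominance have measure one, and let $\succeq$ be transitive and monotone. Write $x\rhd y$ if $\sigma(x)\succ\sigma(y)$ for all $\sigma\in\G$. This relation is transitive, asymmetric, and preserved when an element of $\G$ is applied to both streams. Also, $y\geq x\rhd z$ implies $y\rhd z$. Suppose that the consistently ranked pairs contain a Borel set $B$ of positive measure. Then
\[A=\big\{(\sigma(x),\sigma(y))\mid (x,y)\in B,\ \sigma\in\G\big\}\]
is an analytic set of consistently ranked pairs. It has measure one by the zero--one law.

Call $(x,y,z)$ \emph{good} if there are involutions $\alpha_1,\alpha_2,\alpha_3\in\G$ such that the streams $x^0=x$ and $x^i=\alpha_i(x^{i-1})$ satisfy $y\geq x^3$ and $(x^i,z)\in A$ for $i=1,2,3$. The good triples form an analytic set. For almost all $(x,y)$, Lemma \ref{involutions} provides involutions with $y\geq x^3$, and the section of $A$ at $x$ has measure one. Permutations preserve the measure, so the sections at $x^1,x^2,x^3$ then have measure one too. By Fubini's theorem, almost all triples are good.

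For a good triple, $x\rhd z$ implies $y\rhd z$. Indeed, $x^{i-1}\rhd z\rhd x^i$ would give $x^{i-1}\rhd x^i$, which is impossible because $\alpha_i$ exchanges these two streams. So $x^{i-1}\rhd z$ implies $x^i\rhd z$, and we arrive at $y\geq x^3\rhd z$.

Finally, take three streams all of whose pairs lie in $A$ and all of whose six arrangements are good. Name them so that $x\rhd z\rhd y$. Then also $y\rhd z$, a contradiction.
\end{proof}

Whether one random stream dominates another is a matching problem. To solve it, we measure how far a stream strays from $\nu$. An \emph{upper set} is $\emptyset$, $\R$, or an open or closed half-line unbounded above. A family of upper sets $H_m$, indexed by a finite interval $I$ of dates, is \emph{admissible} if
\[\sum_{m:\ m,\,m+1\in I}|\nu(H_{m+1})-\nu(H_m)|\leq1.\]
Taking the supremum over admissible families with $I\subseteq\{1,\ldots,n\}$, put
\[\Delta_n(x)=\sup\Big|\sum_{m\in I}\big(1_{H_m}(x_m)-\nu(H_m)\big)\Big|,\qquad D(n)=\E\Delta_n.\]
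Both are nondecreasing in $n$, and splitting $I$ shows that $D(2n)\leq2D(n)$. Passing to complements shows that $D$ is unchanged when $\nu$ is reflected by $s\mapsto-s$. One coordinate of $x$ affects $\Delta_n$ by at most one, so the inequality of \citet{McDiarmid1989} gives
\begin{equation}\label{concentration}
\Pr\big(|\Delta_n-D(n)|>\lambda\big)\leq2\exp(-2\lambda^2/n)\qquad\text{for }\lambda>0.
\end{equation}

We will twice need to blur an admissible family. Put $H_m=\emptyset$ for integers $m\notin I$. Given $L\in\N$, let $H_m^+$ and $H_m^-$ be the union and the intersection of the $H_i$ with $|i-m|\leq L$. The sequence $\nu(H_m)$ has total variation at most three, and each of its increments lies inside $2L$ of these windows. Since upper sets are nested,
\begin{equation}\label{blur}
\sum_m\big(\nu(H_m^+)-\nu(H_m^-)\big)\leq6L.
\end{equation}

We rely on three published results about independent uniformly distributed points.
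\begin{itemize}
\item[(M1)] There is a constant $C$ with the following property. Let $n$ be a perfect square and cut $[0,1]^2$ into $n$ equal square cells. With probability tending to one, $n$ random points can be assigned to distinct cells so that each lies within distance $Cn^{-1/2}(\log n)^{3/4}$ of the center of its cell \citep{LS1989}.
\item[(M2)] Take $n$ red and $n$ blue random points in $[0,1]^2$, and match as many red points as possible to distinct blue points to their upper right. For some $c>0$ and all large $n$, the expected number of unmatched red points is at least $c\sqrt n(\log n)^{3/4}$ \citep{Shor1986,RT1988}.
\item[(M3)] Let $\kappa_n$ be the supremum distance between the empirical distribution function of $n$ random points in $[0,1]$ and the uniform distribution function. Then $\E\kappa_n=O(n^{-1/2})$ \citep{DKW1956}.
\end{itemize}

\begin{lemma}\label{discrepancy}
\textup{(a)} If $\nu$ has finite support, then $D(n)=O(\sqrt n)$.

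\textup{(b)} For every $\nu$, we have $D(n)=O(\sqrt n(\log n)^{3/4})$.

\textup{(c)} If $\nu$ is not purely atomic, then $\sqrt n(\log n)^{3/4}=O(D(n))$.
\end{lemma}

\begin{proof}
(a) In an admissible family, the intersection of $H_m$ with the support changes a bounded number of times. Between changes, the sum defining $\Delta_n$ is an increment of one of finitely many centered random walks with bounded steps. By Doob's inequality, the largest absolute value of each walk up to time $n$ has expectation $O(\sqrt n)$.

(b) Since $D$ is nondecreasing, we may assume that $n$ is a perfect square. List $n$ random points of $[0,1]^2$ as $(T_m,U_m)$ with $T_1<\cdots<T_n$. The $U_m$ are independent and uniform, so we can take $x_m=f(U_m)$ with $f$ nonincreasing. For an upper set $H$, we then have $U_m\leq\nu(H)$ if $x_m\in H$, and $U_m\geq\nu(H)$ otherwise.

Note that $|T_m-m/n|\leq\kappa_n$. By (M1) and (M3), there is an integer $L=O(\sqrt n(\log n)^{3/4})$ such that, with probability tending to one, the cells can be numbered so that every $(t,u)$ in the $m$th cell satisfies $|\lceil nt\rceil-m|\leq L$ and $|u-U_m|\leq L/n$. On this event, take any admissible family. The $m$th cell lies in
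\[\big\{(t,u)\mid u\leq\nu(H^+_{\lceil nt\rceil})+L/n\big\}\quad\text{or in}\quad\big\{(t,u)\mid u\geq\nu(H^-_{\lceil nt\rceil})-L/n\big\},\]
according as $x_m\in H_m$ or not. Comparing areas gives
\[\sum_{m=1}^n\nu(H_m^-)-L\leq\sum_{m=1}^n1_{H_m}(x_m)\leq\sum_{m=1}^n\nu(H_m^+)+L.\]
So $\Delta_n\leq7L$ by \eqref{blur}. Then \eqref{concentration} yields $D(n)\leq7L+\sqrt n$ for large $n$.

(c) By the deficiency version of the marriage theorem, the number of unmatched red points in (M2) is at most the excess of red over blue points in some region $\{(t,u)\mid u\geq g(t)\}$, where $g:[0,1]\to[0,1]$ is nonincreasing. By the triangle inequality, a single sample of large size $r$, listed as in (b), satisfies
\[\E\sup_g\Big|\sum_{m=1}^r1\{U_m\geq g(T_m)\}-r\int_0^1(1-g)\Big|\geq\frac c2\sqrt r(\log r)^{3/4}.\]
As $g$ is monotone, $r\int g$ differs from $\sum_m g(T_m)$ by at most $r\kappa_r$. Let $\nu_0$ be an atomless probability measure on $\R$. Its quantile function is strictly increasing and turns the $U_m$ into independent draws $z_m$ from $\nu_0$. Using (M3), we find for large $r$ that
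\begin{equation}\label{atomless}
\E\sup_{H_1\subseteq\cdots\subseteq H_r}\Big|\sum_{m=1}^r\big(1_{H_m}(z_m)-\nu_0(H_m)\big)\Big|\geq\frac c4\sqrt r(\log r)^{3/4},
\end{equation}
where the $H_m$ range over upper sets.

Write $\nu=\theta\nu_0+(1-\theta)\nu_1$ with $\theta>0$ and $\nu_0$ atomless. Draw $x_m$ from $\nu_0$ if $\xi_m=1$ and from $\nu_1$ if $\xi_m=0$, where the $\xi_m$ are independent indicators with mean $\theta$. Condition on all $\xi_m$ and on those $x_m$ with $\xi_m=1$. Any family $H_1\subseteq\cdots\subseteq H_n$ is admissible, and the sum it contributes to the definition of $\Delta_n$ has conditional expectation
\[\sum_{m\leq n:\ \xi_m=1}\big(1_{H_m}(x_m)-\nu_0(H_m)\big)+\sum_{m\leq n}(\xi_m-\theta)\big(\nu_0(H_m)-\nu_1(H_m)\big).\]
The conditional expectation of $\Delta_n$ is at least the supremum of the absolute value of this expression. Summation by parts bounds the second sum in absolute value by $4\max_{j\leq n}|\sum_{m\leq j}(\xi_m-\theta)|$, which has expectation $O(\sqrt n)$. The first sum has at least $\theta n/2$ terms with probability tending to one, and every increasing family on its dates extends to $\{1,\ldots,n\}$. So \eqref{atomless} proves the claim.
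\end{proof}

We can now say which calendars are coarse.

\begin{theorem}\label{main}
Let $\nu$ be a Borel probability measure on $S$ that is not a point mass. Every calendar is either fine or coarse.
\begin{itemize}
\item[\textup{(i)}] If $\nu$ has finite support, the calendar is coarse if and only if
\begin{equation}\label{first}
\sum_{r=1}^\infty\exp\big(-C\,\ell(2^r)^2/2^r\big)<\infty\quad\text{for some }C>0.
\end{equation}
\item[\textup{(ii)}] If $\nu$ has atoms at both ends and is not purely atomic, the calendar is coarse if and only if
\begin{equation}\label{second}
\liminf_{n\to\infty}\frac{\ell(n)}{\sqrt n\,(\log n)^{3/4}}>0.
\end{equation}
\item[\textup{(iii)}] If some half-line of positive measure contains no atom of $\nu$, the calendar is coarse if and only if
\begin{equation}\label{third}
\sum_{j=1}^\infty\frac{t_j}{t_{j+k}}<\infty\quad\text{for some }k\in\N.
\end{equation}
\end{itemize}
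These cases cover every $\nu$ with finitely many atoms.
\end{theorem}

\begin{proof}
Suppose that $\nu$ has finitely many atoms and does not fall under (iii). Then it has an atom, and it puts no mass below its least or above its greatest atom. So it falls under (i) or (ii).

By Lemma \ref{dichotomy}, it remains to decide when dominance has measure one. Steps 1 and 2 show that, for every $\nu$ with atoms at both ends, this happens exactly when
\begin{equation}\label{general}
\text{\eqref{first} holds and }D(n)=O(\ell(n)).
\end{equation}
Condition \eqref{first} implies $\sqrt n=O(\ell(n))$, and \eqref{second} implies \eqref{first}. So (i) and (ii) then follow from Lemma \ref{discrepancy}. Steps 3 and 4 prove (iii).

One observation serves both sufficiency proofs. Say that $x$ \emph{fits into} $y$ if some local injection $\phi$ satisfies $x_n\leq y_{\phi(n)}$ for all $n$. Suppose that $x$ fits into $y$ by $\phi$, and $-y$ fits into $-x$ by $\psi$. The Schr\"oder--Bernstein construction gives a permutation $\sigma$ such that, for every $n$, either $\sigma(n)=\phi(n)$ or $\psi(\sigma(n))=n$. Then $\sigma\in\G$ and $\sigma(y)\geq x$. The hypotheses of Steps 2 and 4 are unchanged by reflecting $\nu$. In these steps it is therefore enough to show that $x$ fits into $y$ almost surely.

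\emph{Step 1: For every $\nu$, if dominance has measure one, then \eqref{general} holds.}
Let $R$ be the set of pairs that dominate each other through $k$-local permutations, with $k$ so large that $R$ has measure at least $3/4$. Given $n$, put $L=(k+1)\ell(n)$. Because epoch lengths are nondecreasing, a $k$-local permutation sends at most $L$ dates $m\leq n$ beyond $n$, and it moves each of the other dates $m\leq n$ by at most $L$.

Fix an upper set $H$ with $0<\nu(H)<1$ and let $W_n=\sum_{m\leq n}(1_H(x_m)-1_H(y_m))$. On $R$ we have $|W_n|\leq(k+1)\ell(n)$ for all $n$. So none of the independent events
\begin{equation}\label{events}
W_{2^r}-W_{2^{r-1}}>2(k+1)\ell(2^r)
\end{equation}
occurs on $R$. By the second Borel--Cantelli lemma, their probabilities are summable.

By the central limit theorem, and since $\Pr(W_n=n)>0$, there is $\delta\in(0,1)$ with $\Pr(W_n\geq\sqrt n)\geq\delta$ for all $n$. Given $N\in\N$ and $\lambda>0$, put $q=\lfloor2\lambda^2/N\rfloor+1$. If $q\leq N$, split the first $N$ dates into $q$ intervals of length at least $N/(2q)$. With probability at least $\delta^q$, the walk gains at least $\sqrt{N/(2q)}$ on each of them, and then $W_N>\lambda$. If $q>N$, then $\delta^q\leq\delta^N$. In both cases,
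\[\delta^{1+2\lambda^2/N}\leq\Pr(W_N>\lambda)+\delta^N.\]
Applied to the events \eqref{events}, this gives \eqref{first}.

Next, the streams $x$ at which the section of $R$ has measure greater than $1/2$ form a set of measure at least $1/2$. Fix such an $x$ and an admissible family with $I\subseteq\{1,\ldots,n\}$. Every $y$ in the section satisfies
\[\sum_{m=1}^n1_{H_m^-}(y_m)-L\leq\sum_{m=1}^n1_{H_m}(x_m)\leq\sum_{m=1}^n1_{H_m^+}(y_m)+L.\]
As functions of $y\in X$, the two outer sums have variance at most $n/4$. By Chebyshev's inequality, both are within $\sqrt n$ of their means with probability at least $1/2$, and hence for some $y$ in the section. With \eqref{blur}, this shows that $\Delta_n(x)\leq7L+\sqrt n$. By \eqref{concentration} and \eqref{first}, we get $D(n)\leq7L+2\sqrt n=O(\ell(n))$.

\emph{Step 2: If $\nu$ has atoms at both ends and \eqref{general} holds, then dominance has measure one.}
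We have $D(2^{r+2})\leq4D(2^r)=O(\ell(2^r))$. By \eqref{concentration}, \eqref{first}, and the Borel--Cantelli lemma, almost surely $\Delta_{2^{r+2}}=O(\ell(2^r))$, and so $\Delta_{2n}=O(\ell(n))$. Similarly, \eqref{concentration} and Lemma \ref{discrepancy}(b) give $\Delta_n=o(n)$ almost surely. Fix streams $x$ and $y$ with these properties and with values in the support. The nondecreasing function $w(n)=\Delta_n(x)+\Delta_n(y)$ then satisfies $w(n)=o(n)$ and $w(2n)\leq K\ell(n)$ for some $K$ and all $n$. Let $p>0$ be the mass of the greatest point of the support.

Let $H=(H_m)_{m\in\N}$ be a sequence of upper sets, of which finitely many contain that point and the rest are empty. Put
\[V(H)=\sum_mw(m)\,|\nu(H_{m+1})-\nu(H_m)|.\]
We claim that
\begin{equation}\label{variation}
\Big|\sum_m\big(1_{H_m}(z_m)-\nu(H_m)\big)\Big|\leq\frac2pV(H)\qquad\text{for }z\in\{x,y\}.
\end{equation}
This is trivial if all $H_m$ are empty. Otherwise, let $n_1$ be the last date with $H_{n_1}\neq\emptyset$. The term $m=n_1$ shows that $w(n_1)\leq V(H)/p$. As long as $n_i>0$, let $n_{i+1}<n_i$ be the least nonnegative integer such that $H$ is admissible on $(n_{i+1},n_i]$. If $n_{i+1}>0$, the absolute increments with $n_{i+1}\leq m<n_i$ add up to more than one, so they contribute at least $w(n_{i+1})$ to $V(H)$. These ranges of $m$ are disjoint. The left side of \eqref{variation} is thus at most $\sum_{i:\,n_i>0}w(n_i)\leq V(H)/p+V(H)$, which proves the claim.

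Put $\varepsilon=p/8$. Choose $k\in\N$ with $k\geq K/\varepsilon$, and $b_1\in\N$ such that $w(2n)\leq\varepsilon n$ for all $n\geq b_1$. Let $b_0=0$, and for $i\geq1$ let
\[b_{i+1}=b_i+\min\{b_i,\,k\ell(b_i)\}.\]
The blocks $J_i=(b_{i-1},b_i]$ satisfy $w(b_i)\leq\varepsilon|J_i|$, and each block after the first meets at most $k+1$ epochs. Call $m$ a \emph{partner} of $n$ if $x_n\leq y_m$ and the two dates lie in equal or adjacent blocks. Each date has finitely many partners. By the marriage theorem of \citet{Hall1948}, $x$ fits into $y$ if every finite set $A$ of dates has at least $|A|$ partners in total.

Given $A$, let $H_m$ be the union of the sets $[x_n,\infty)$ over all $n\in A$ in the block of $m$. Define $H'_m$ in the same way, using that block and the adjacent ones. Then $|A|\leq\sum_m1_{H_m}(x_m)$, and $A$ has exactly $\sum_m1_{H'_m}(y_m)$ partners. Put $\Gamma=\sum_m(\nu(H'_m)-\nu(H_m))$. By \eqref{variation}, the number of partners minus $|A|$ is at least
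\begin{equation}\label{surplus}
\Gamma-\frac2p\big(V(H)+V(H')\big).
\end{equation}
For $u\in(0,1)$, the set $E_u=\{m\mid\nu(H_m)>u\}$ is a finite union of blocks, and $E'_u=\{m\mid\nu(H'_m)>u\}$ arises from it by adding the adjacent blocks. Let $E$ be either of the two sets. If exactly one of the dates $m$ and $m+1$ belongs to $E$, then $m\in\{b_{i-1},b_i\}$ for an added block $J_i$, and $w(m)\leq\varepsilon|J_i|$. Therefore
\[\sum_mw(m)\,|1_E(m+1)-1_E(m)|\leq2\varepsilon\,|E'_u\setminus E_u|.\]
Integrating over $u$ shows that $V(H)$ and $V(H')$ are at most $2\varepsilon\Gamma$. So \eqref{surplus} is nonnegative, as required.

\emph{Step 3: In case \textup{(iii)}, if dominance has measure one, then \eqref{third} holds.}
Reflecting $\nu$ does not change the measure of dominance, so we may assume that the half-line is unbounded above. Choose $k$ such that, with positive probability, $\sigma(y)\geq x$ for some $k$-local permutation $\sigma$. Put $u_i=t_{ik}$. Order all the draws $x_m$ and $y_m$ by size, breaking ties by independent uniform labels. Let $A_i$ be the event that the largest of the $2u_{i+1}$ draws with $m\leq u_{i+1}$ is an $x_m$ with $u_{i-1}<m\leq u_i$. With $a_i=u_{i-1}/u_i$, we have
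\[\Pr(A_i)=\frac{u_i-u_{i-1}}{2u_{i+1}}=\frac{(1-a_i)a_{i+1}}2.\]
Permuting the labeled draws with $m\leq u_{i-1}$ does not affect $A_i$. So $A_i$ is independent of their relative order, which determines $A_1,\ldots,A_{i-2}$. Hence the $A_i$ with even $i$ are independent, and so are those with odd $i$.

Almost surely, the largest draw eventually lies in the half-line, where no ties occur. For large $i$, the event $A_i$ then provides an $x_m$ with $m\leq u_i$ that exceeds $y_1,\ldots,y_{u_{i+1}}$. This rules out $\sigma(y)\geq x$ for $k$-local $\sigma$. So with positive probability only finitely many $A_i$ occur, and the second Borel--Cantelli lemma gives $\sum_i(1-a_i)a_{i+1}<\infty$.

Since $\prod_{i\geq2}a_i=0$, we have $\sum_i(1-a_i)=\infty$, and so $a_i\leq1/2$ infinitely often. Once $(1-a_i)a_{i+1}\leq1/4$, the inequality $a_i\leq1/2$ implies $a_{i+1}\leq1/2$. Thus $a_i\leq1/2$ for all large $i$, and $\sum_ia_i<\infty$. For $(i-1)k<j\leq ik$ we have $t_j/t_{j+2k}\leq a_{i+1}$, which gives \eqref{third} with $2k$ in place of $k$.

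\emph{Step 4: For every $\nu$, if \eqref{third} holds, then dominance has measure one.}
Applying a nondecreasing function to all coordinates preserves dominance, so we may assume that $\nu$ is uniform on $(0,1)$. With $k$ from \eqref{third}, put $u_i=t_{ik}$, so that $\sum_iu_i/u_{i+1}<\infty$. List the numbers $x_1,\ldots,x_{u_i}$ and $y_{u_i+1},\ldots,y_{u_{i+1}}$ together in decreasing order. For large $i$, Bertrand's ballot theorem says that the $y$'s outnumber the $x$'s in every nonempty initial part of the list with probability $1-2u_i/u_{i+1}$. In that case, pairing the $r$th largest $x$ with the $r$th largest $y$ gives an injection $\phi_i:(0,u_i]\to(u_i,u_{i+1}]$ with $x_n\leq y_{\phi_i(n)}$.

By the Borel--Cantelli lemma, almost surely $\phi_i$ exists for all $i$ from some $i_0$ on. Use $\phi_{i_0}$ on $(0,u_{i_0}]$, and $\phi_i$ on $(u_{i-1},u_i]$ for $i>i_0$. The resulting map is injective and moves all but finitely many dates by at most $2k$ epochs. So $x$ fits into $y$.
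\end{proof}

Several ideas in the proof are borrowed. The use of Szpilrajn's theorem follows \citet{Svensson1980} and \citet{GN2025}. That an invariant relation cannot strictly rank two streams exchanged by a permutation is the argument of \citet{Askell2018} and \citet{GL2024}. Verifying the marriage condition by weighing discrepancy against boundary is the method of \citet{LS1989} and \citet{Laczkovich1992}, and the exponent $3/4$ comes from (M1) and (M2). Condition \eqref{first} is a form of the classical test behind the law of the iterated logarithm, and Step 3 uses the classical independence of records. For the square-root scale in random matchings on the line, see \citet{HPPS2009}.

\section*{Discussion}

The epoch lengths in the introduction follow directly from Theorem \ref{main}. Let $d_j$ be of order $j\,g(j)$, where $g(j)$ is $(\log\log j)^\alpha$ or $(\log j)^\alpha$ with $\alpha\geq0$. For $n$ in the $j$th epoch, $\ell(n)^2/n$ is then of order $g(j)$, and $\log n$ is of order $\log j$. So \eqref{first} holds in the first family exactly when $\alpha\geq1$, and \eqref{second} holds in the second exactly when $\alpha\geq3/2$. If $d_j=\lceil(j!)^\alpha\rceil$ with $\alpha>0$, then $t_j/t_{j+k}\leq2j^{1-\alpha k}$ and \eqref{third} holds. Conversely, \eqref{third} and the inequality of arithmetic and geometric means give $t_k/t_{(i+1)k}\leq(C/i)^i$ for some $C$ and all $i$. This is impossible if $d_j=(j!)^{o(1)}$.

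The permutations with $\sigma(n)/n\to1$, considered by \citet{Lauwers1998}, already separate the two standard domains. All of them are local for $d_j=2^j$, and they include all permutations that are local for $d_j=j^2$. On $[0,1]^\N$ with the uniform distribution, there are therefore complete, transitive, equitable, and strictly Paretian preferences whose strict verdicts on almost all pairs survive these permutations. On $\{0,1\}^\N$ with fair coin flips, the pairs with such a verdict have inner measure zero under every transitive and monotone relation.

One may prefer axioms that apply to every pair of streams. The thresholds are the same for two such formulations. The first asks for a complete, transitive, and monotone relation with $x\sim\sigma(x)$ for all $\sigma\in\G$. The relation $\succeq_\G$ from Lemma \ref{dichotomy} is one. The second asks for a reflexive and transitive relation that satisfies strict Pareto and intergenerational equity, and for which $x\succeq y$ implies $\sigma(x)\succeq\sigma(y)$ for all $\sigma\in\G$. Since $\F$ is a normal subgroup of $\G$, we get one by letting $x\succeq y$ mean that $x\succ_\G y$ or that $x\geq\tau(y)$ for some $\tau\in\F$. For a fine calendar, both examples compare almost all pairs strictly. In both formulations, every strictly ranked pair is consistently ranked. So for a coarse calendar, every relation of either kind leaves a set of pairs of outer measure one without a strict ranking, which is the conclusion of \citet{Zame2007}.

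A familiar example shows that one cannot add strict Pareto to the first formulation or completeness to the second, whatever the calendar. Swapping neighboring dates exchanges $(1,0,1,0,\ldots)$ with $(0,1,0,1,\ldots)$, and another such swap exchanges the latter with $(0,0,1,0,1,\ldots)$. The first and the third stream would have to be indifferent, although the first is Pareto superior.

For distributions with infinitely many atoms that fall under neither (ii) nor (iii), our results are less explicit. Steps 1 and 4 show that \eqref{first} is still necessary for coarseness and \eqref{third} is still sufficient. With atoms at both ends, \eqref{general} remains an exact criterion, but we have not determined the order of $D(n)$ for every purely atomic distribution. Without atoms at both ends, we leave the exact threshold for these distributions open.

\end{document}
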